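\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\Kk}{\mathcal{K}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}

\title{The Arnoldi method for second order differential equations\\
in first order form: the exponent $2/3$ and a gain from restarting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system $y''=-Ay$ is often integrated by applying the Arnoldi method, with
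the Euclidean inner product, to the equivalent first order system. The
spectrum of that system suggests that the number of steps needed on $[0,t]$
grows like $t\|A\|^{1/2}$, while its numerical range suggests $t\|A\|$. We
show that, in exact arithmetic, for fixed $t$ and residual tolerance and for
$\|A\|\to\infty$, the worst case number of steps has the exact order
$t\|A\|^{2/3}/\log\|A\|$. The upper bound holds for every real $A$. The lower
bound is attained by large symmetric positive definite matrices with
condition number at most two. If only even or only odd steps are inspected,
the order becomes $t\|A\|/\log\|A\|$. We then show that residual-time
restarting, with an added cap on the time step computed from the Ritz values,
needs only $O(t\|A\|^{1/2}\log^8\|A\|)$ matrix vector products at a restart
length $O(\log\|A\|)$. On our examples the restarted method is therefore
asymptotically faster than the nonrestarted one. The restarting bound
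extends to the exponential of any real matrix in terms of the norms of its
powers.
\end{abstract}

\section{Introduction}
Krylov subspace methods have been used for the exponential time integration
of large ODE systems for more than three decades
\cite{DK89,Kn91,Saad92,HL97}. For the second order system $y''=-Ay$ one can
either approximate trigonometric functions of $A$, or pass to first order
form and approximate the action of
\begin{equation}\label{M}
\exp(tM),\qquad M=\begin{bmatrix}0&I\\-A&0\end{bmatrix}.
\end{equation}
The second way is convenient, because any general purpose code for the matrix
exponential can be used. Such a code normally orthogonalizes in the Euclidean
inner product.

Botchev, Knizhnerman and Schweitzer \cite{BKS} develop residual-time (RT)
restarting along the first way, and make three observations about the second.
They note that, for symmetric positive definite $A$, the matrix $M$ is
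similar to a skew-symmetric one, with spectral radius $\|A\|^{1/2}$. They
also note that its logarithmic norm is $\frac12\|A-I\|$, so that the usual
stability estimates are of no use \cite[Section~2.3]{BKS}. Finally, they test
the RT restarted Arnoldi method of \cite{BK} on $M$
\cite[Section~4.2]{BKS}. On four grids, each with $\|A\|$ about four times
larger than on the previous one, it takes 134, 239, 465 and 829 matrix vector
products. The first and the third observations point to a cost of order
$\|A\|^{1/2}$, the second to a cost of order $\|A\|$. This raises a question
which, to our knowledge, has not been asked: \emph{what is the true exponent
for the Arnoldi method applied to \eqref{M}, and does restarting change it?}

The available theory leaves the whole range between $1/2$ and $1$ open. A
priori bounds for the Arnoldi method are mostly based on the numerical range
\cite{Kn91,HL97,BR09,BK}; see \cite{LS26} for a recent analysis of this kind
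for another block formulation. For \eqref{M} they require a number of steps
of order $t\|A\|$. Bounds in terms of Ritz values \cite{Jaw} are sharper, but
they need information on the Ritz values, which for general matrices can
behave arbitrarily \cite{DTM}. With the trivial information they give the
order $t\|A\|/\log\|A\|$. For \emph{normal} matrices, Knizhnerman \cite{Kn92}
obtained bounds in terms of the spectrum along a subsequence of steps. We
borrow the idea of not asking for a bound at every step. The order
$t\|A\|^{1/2}$ is known to be attainable by changing the method: one can use
the energy inner product \cite{HL97,PSG}, rescale the velocity by
$\|A\|^{-1/2}$, or use Taylor polynomials controlled by the norms of powers
of $M$ \cite{AMH}. The Euclidean and structure preserving variants are
compared in \cite{LC}.

We answer the question in two parts. Without restarting, the exponent is
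$2/3$ (Corollary~\ref{c:main}). The reason is an inequality, valid for every
real matrix, which prevents very large Ritz values from occurring at two
consecutive steps, and explicit examples show that it has the right order.
With RT restarting and a cap on the time step, the exponent drops to $1/2$,
up to logarithmic factors (Proposition~\ref{p:restart} and
Corollary~\ref{c:restart}). The reason is that a large Ritz value, which can
persist as the Krylov dimension grows, cannot persist as time advances.
Restarting is usually regarded as a loss in convergence speed accepted in
order to save memory, although shorter cycles are known to help GMRES on
particular examples \cite{Emb}. Here it improves the worst case complexity by
a power of $\|A\|$.

Section~\ref{s:setting} describes the two methods. The nonrestarted method is
analyzed in Section~\ref{s:full} and the restarted one in
Section~\ref{s:restart}. Conclusions are drawn in Section~\ref{s:concl}, and
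the proofs of the technical lemmas are collected in two appendices.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
$\spr(\cdot)$ for the spectral radius, and $\log$ for the natural logarithm.
Exact arithmetic is assumed, and maxima of the residual over time intervals
are taken exactly.

\section{Residual and restarting for the first order form}\label{s:setting}
\subsection{Problem setting}
Let $A\in\Rr^{n\times n}$, $\|A\|\le L$ and $L>1$. With $M$ from \eqref{M}
and $w=(y,y')$, the problem $y''=-Ay$, $y(0)=u$, $y'(0)=v$ becomes
\begin{equation}\label{ivp}
w'(t)=Mw(t),\qquad w(0)=w_0=(u,v).
\end{equation}
Our $M$ is $-\mathcal A$ in the notation of \cite{BKS}. We normalize
$\|w_0\|=1$. Since $M^2=-\diag(A,A)$, we have
\begin{equation}\label{powers}
\|M\|\le L,\qquad \|M^2\|\le L,\qquad \|M^j\|\le L^{(j+1)/2}\quad(j\ge0).
\end{equation}
If $A$ is symmetric positive semidefinite, the diagonal blocks of $e^{sM}$
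are $\cos(s\sqrt A)$ and the off-diagonal blocks are
$A^{-1/2}\sin(s\sqrt A)$ and $-A^{1/2}\sin(s\sqrt A)$. Hence, for $s\ge0$,
\begin{equation}\label{Gamma}
\|e^{sM}\|\le 1+s+\sqrt L,\qquad\text{and}\qquad
\|e^{sM}\|\le1+\sqrt L\quad\text{if } A\succeq I .
\end{equation}

\subsection{Krylov subspace approximations and their residuals}
In this subsection and the next, $M$ can be any real square matrix. The
Arnoldi process with starting vector $v_1=w_0$ produces an orthonormal basis
$V_m=[v_1,\dots,v_m]$ of $\Kk_m=\Kk_m(M,w_0)$ and a Hessenberg matrix
$H_m=V_m^TMV_m$ with
\begin{equation}\label{arn}
MV_m=V_mH_m+h_mv_{m+1}e_m^T,\qquad h_m=h_{m+1,m}\ge0 .
\end{equation}
Let $\chi_m(s)=\det(sI-H_m)$. Its zeros $\theta_1,\dots,\theta_m$ are the
Ritz values. We set
\[
\mu_m=\max_j\Real\theta_j,\qquad \gamma_m=h_1\cdots h_m,\qquad\gamma_0=1 .
\]
Then $\chi_m(M)v_1=\gamma_mv_{m+1}$ and
$\gamma_m=v_{m+1}^TM^mv_1\le\|M^m\|$. The Arnoldi approximation is
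\begin{equation}\label{approx}
w_m(t)=V_me^{tH_m}e_1=q(M)v_1,
\end{equation}
where $q$ is the polynomial of degree less than $m$ that interpolates
$\exp_t(s)=e^{ts}$ at the Ritz values \cite{Saad92}. Its residual
$r_m=Mw_m-w_m'$ is
\[
r_m(t)=h_m\,(e_m^Te^{tH_m}e_1)\,v_{m+1}
=\gamma_m\exp_t[\theta_1,\dots,\theta_m]\,v_{m+1},
\]
where the brackets denote a divided difference; see, e.g.,
\cite[Theorem~2]{Jaw}. The Hermite--Genocchi formula gives
\begin{equation}\label{HG}
|\exp_t[z_0,\dots,z_j]|\le\frac{t^j}{j!}\,e^{t\max_i\Real z_i},\qquad t\ge0,
\end{equation}
and therefore, as in \cite{Jaw},
\begin{equation}\label{res}
\|r_m(t)\|\le\|M^m\|\,\frac{t^{m-1}}{(m-1)!}\,e^{t\mu_m}.
\end{equation}
The error is determined by the residual:
\begin{equation}\label{err}
w(t)-w_m(t)=\int_0^te^{(t-s)M}r_m(s)\,ds .
\end{equation}
We say that step $m$ is \emph{accepted} if
$\max_{s\in[0,t]}\|r_m(s)\|\le\tol$. If the process breaks down, that is,
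$h_m=0$, then $w_m=w$ and step $m$ is accepted.

\subsection{RT restarting with a cap}
In RT restarting \cite{BK} one fixes $m$, advances in time as far as the
residual permits, and starts again from the computed solution.
Algorithm~\ref{alg} adds one condition, $\delta\mu_m\le m$. It says that no
Ritz mode may grow by more than the factor $e^m$ within a cycle. The cap
needs no information on $M$, and it is inactive if all Ritz values lie in the
closed left half-plane.

\begin{algorithm}[ht]
\caption{RT restarting with a cap}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $M$, $w_0$, final time $t>0$, restart length $m\ge2$,
$\tol>0$
\State $k\gets0$,\quad $t_0\gets0$,\quad $w^{(0)}\gets w_0$
\While{$t_k<t$}
\State Carry out $m$ Arnoldi steps for $M$ and $w^{(k)}/\|w^{(k)}\|$.
\State If the process breaks down, return the exact continuation to time $t$.
\State Find the largest $\delta_k\le t-t_k$ such that
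$\max_{s\in[0,\delta_k]}\|r_m(s)\|\le\tol$ and $\delta_k\mu_m\le m$.
\State $w^{(k+1)}\gets\|w^{(k)}\|\,V_me^{\delta_kH_m}e_1$,\quad
$t_{k+1}\gets t_k+\delta_k$,\quad $k\gets k+1$
\EndWhile
\State \Return $w^{(k)}$
\end{algorithmic}
\end{algorithm}

\section{Analysis of the nonrestarted method}\label{s:full}
\subsection{Ritz values at two consecutive steps}
For the matrix \eqref{M} a single Ritz value can be of order $L$. The next
result shows that this cannot happen twice in a row.

\begin{proposition}\label{p:two}
Let $M$ be a real matrix with $\|M^2\|\le\rho^2$, $\rho>0$, and let
$h_1,\dots,h_m>0$. If $\theta$ is an eigenvalue of $H_m$, $\eta$ is an
eigenvalue of $H_{m+1}$, and $|\theta|,|\eta|>\rho$, then
\begin{equation}\label{two}
(|\theta|^2-\rho^2)(|\eta|^2-\rho^2)\le\rho^2\,\|M\|\,|\theta-\eta| .
\end{equation}
Consequently,
\begin{equation}\label{cube}
\min\{\spr(H_m),\spr(H_{m+1})\}\le\rho+(2\rho^2\|M\|)^{1/3}.
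\end{equation}
For the matrix \eqref{M} this minimum is at most $3L^{2/3}$.
\end{proposition}

\begin{proof}
We regard the Krylov subspaces as complex subspaces and put $P=V_mV_m^T$. An
eigenvector of the unreduced Hessenberg matrix $H_m$ has a nonzero last
entry. By \eqref{arn} there is thus an $x\in\Kk_m$ with
$Mx=\theta x+v_{m+1}$. Applying $PM$ gives $PM^2x=\theta^2x+PMv_{m+1}$, so
that
\begin{equation}\label{xb}
(|\theta|^2-\rho^2)\|x\|\le\|M\| .
\end{equation}
A left eigenvector of $H_{m+1}$ yields a nonzero $\ell\in\Kk_{m+1}$ with
\begin{equation}\label{left}
\ell^TM\xi=\eta\,\ell^T\xi\qquad\text{for all }\xi\in\Kk_{m+1}.
\end{equation}
If $\xi\in\Kk_m$, then $M\xi\in\Kk_{m+1}$, and hence
$\ell^TM^2\xi=\eta^2\ell^T\xi$. Write $\ell=\alpha v_{m+1}+\ell_0$ with
$\ell_0\in\Kk_m$, and take $\xi=\overline{\ell_0}$. Then
$\eta^2\|\ell_0\|^2=\alpha v_{m+1}^TM^2\overline{\ell_0}
+\ell_0^TM^2\overline{\ell_0}$, which implies
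\begin{equation}\label{lb}
(|\eta|^2-\rho^2)\|\ell_0\|\le|\alpha|\rho^2 .
\end{equation}
In particular $\alpha\ne0$, and we may assume $\alpha=1$. Relation
\eqref{left} with $\xi=x$ reads $(\eta-\theta)\ell_0^Tx=1$. Hence
$1\le|\eta-\theta|\,\|\ell_0\|\,\|x\|$, and \eqref{two} follows from
\eqref{xb} and \eqref{lb}.

Let $a\le b$ be the two spectral radii in increasing order, and suppose that
$a>\rho$. By \eqref{two},
\[
(a-\rho)^3\le(a^2-\rho^2)\,\frac{b^2-\rho^2}{b}\le2\rho^2\|M\| ,
\]
which is \eqref{cube}. For \eqref{M} take $\rho^2=L$ and use
$L^{1/2}+2^{1/3}L^{2/3}\le3L^{2/3}$.
\end{proof}

\begin{proposition}\label{p:upper}
Let $A$ be any real matrix with $\|A\|\le L$, let $M$ be given by \eqref{M},
and let $0<\tol\le1$. Then some step
\begin{equation}\label{upper}
m\le\frac{36\,tL^{2/3}+12\log(1/\tol)}{\log L}+15
\end{equation}
is accepted. Moreover, every step
$m\ge13+12\,(tL+\log(1/\tol))/\log L$ that is reached is accepted.
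\end{proposition}

\begin{proof}
We first show that step $m$ is accepted if, for some $\Theta\ge L^{2/3}$,
\begin{equation}\label{suff}
\spr(H_m)\le\Theta\qquad\text{and}\qquad
j:=m-1\ge\frac{12\,(t\Theta+\log(L/\tol))}{\log L}.
\end{equation}
Since $e\log L\le12L^{1/12}$, condition \eqref{suff} implies
$j\ge e\,tL^{7/12}$. By \eqref{powers}, \eqref{res} and $j!\ge(j/e)^j$, for
$0\le s\le t$ we have
\[
\|r_m(s)\|\le L\Bigl(\frac{e\,t\sqrt L}{j}\Bigr)^je^{t\Theta}
\le L^{1-j/12}e^{t\Theta}\le\tol .
\]
The choice $\Theta=L$ proves the second assertion. For the first, take
$\Theta=3L^{2/3}$ and let $k$ be the smallest integer $j$ allowed by
\eqref{suff}. Unless the process breaks down earlier,
Proposition~\ref{p:two} shows that \eqref{suff} holds for $m=k+1$ or for
$m=k+2$.
\end{proof}

\subsection{Sharpness in the symmetric case}
We now construct problems for which the Arnoldi polynomials are explicit. Let
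$U_{-1}=0$, $U_0=1$ and $U_{k+1}(x)=xU_k(x)-U_{k-1}(x)$. These are the
Chebyshev polynomials of the second kind for $[-2,2]$. Given $a\ge0$ and
$h>0$, set
\[
x(s)=\frac{8s^2}{L}+6,\qquad g(s)=\frac{s-a}{h},
\]
and define
\begin{equation}\label{poly}
\begin{aligned}
p_{2k}(s)&=U_k(x(s))-\tfrac12U_{k-1}(x(s))\,g(s),\\
p_{2k+1}(s)&=U_k(x(s))\,g(s)-\tfrac12U_{k-1}(x(s)).
\end{aligned}
\end{equation}
The polynomial $p_j$ has degree $j$ and a positive leading coefficient.

\begin{lemma}\label{l:constr}
Let $n\ge2$ be even and let
\begin{equation}\label{adm}
a+\max\{h,(L+a^2)/h\}\le L/9 .
\end{equation}
Then there are a diagonal $A\in\Rr^{n\times n}$ with spectrum in $[L/2,L]$
and a unit vector $w_0\in\Rr^{2n}$ for which the Arnoldi process for
\eqref{M} has the following properties.
\begin{enumerate}
\item[(a)] $v_{j+1}=p_j(M)w_0$ for $0\le j<n$.
\item[(b)] $\|H_m\|\le L/3$ for $m\le n$.
\item[(c)] The position component of any $\xi\in\Kk_n$ has norm at least
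$\|\xi\|/L$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{a:constr}. Below, $y_m(t)$ denotes the
position component of $w_m(t)$.

\begin{proposition}\label{p:lower}
Let $L\ge10^7$, let $n\ge2$ be even, and consider one of the three cases
\begin{enumerate}
\item[(i)] $\Theta=L^{2/3}/14$ and $m$ arbitrary,
\item[(ii)] $\Theta=L/30$ and $m$ odd,
\item[(iii)] $\Theta=L/300$ and $m$ even.
\end{enumerate}
In each case there are a symmetric $A\in\Rr^{n\times n}$ with spectrum in
$[L/2,L]$ and a unit vector $w_0$ such that, for all $m<n$ of the indicated
kind, $H_m$ has a real eigenvalue $\theta\ge\Theta$. If in addition
$m\le t\Theta/(4\log L)$, then
\begin{equation}\label{lower}
\|y(t)-y_m(t)\|\ge\tfrac12e^{t\Theta/2}
\qquad\text{and}\qquad \max_{s\in[0,t]}\|r_m(s)\|>1 .
\end{equation}
\end{proposition}

\begin{proof}
We use Lemma~\ref{l:constr}. By (a), the Ritz values at a step $m<n$ are the
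zeros of $p_m$. For $x\ge6$, induction gives $1\le U_k(x)/U_{k-1}(x)\le x$
for $k\ge1$, and so $0<U_k(x)\le x^k$. Thus $p_{2k+1}(a)\le0$, and $p_{2k+1}$
has a real zero $\theta\ge a$. Likewise, for $k\ge1$, the polynomial $p_{2k}$
has a real zero $\theta\ge s$ whenever
\begin{equation}\label{sign}
\frac{8s^2}{L}+6-\frac{s-a}{2h}\le0 .
\end{equation}

In case (i) take $a=L^{2/3}/14$ and $h=L/(128a)$. Since $L\ge10^7>196^3$, we
have $a^2\ge L$. The left-hand side of \eqref{adm} is then at most
$257a^3/L=257L/2744<L/9$. At $s=2a$ the left-hand side of \eqref{sign} equals
$6-32a^2/L<0$. In case (ii) take $a=h=L/30$; the left-hand side of
\eqref{adm} is $L/15+30\le L/9$. In case (iii) take $a=0$ and $h=9$. Then
\eqref{adm} holds with equality, and at $s=L/300$ the left-hand side of
\eqref{sign} is $L/11250+6-L/5400<0$. This proves the assertion on Ritz
values.

By (b), $\theta\le L/3$, and \eqref{adm} implies $a\le L/9$ and $h\ge9$.
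Hence $x(\theta)\le L$ and $|g(\theta)|\le L/27$, and \eqref{poly} gives
$|p_j(\theta)|\le L^j$. The vector
$c=(p_0(\theta),\dots,p_{m-1}(\theta))^T$ satisfies $c^TH_m=\theta c^T$,
$c^Te_1=1$ and $\|c\|\le L^m$. Therefore $c^Te^{tH_m}e_1=e^{t\theta}$, and by
(c),
\[
\|y_m(t)\|\ge L^{-1}\|e^{tH_m}e_1\|\ge L^{-m-1}e^{t\Theta}\ge e^{t\Theta/2}
\qquad\text{if } m\le t\Theta/(4\log L).
\]
In this situation $t\Theta\ge4\log L>64$, while $\|y(t)\|\le\|u\|+\|v\|\le2$.
The first inequality in \eqref{lower} follows. In all three cases
$1+\sqrt L\le\Theta$, so \eqref{Gamma} and \eqref{err} yield
$\max_{[0,t]}\|r_m\|\ge e^{t\Theta/2}/(2t\Theta)>1$.
\end{proof}

Let $m_*(t,L,\tol)$ be the largest value of the first accepted step, taken
over all $n$, all $A\in\Rr^{n\times n}$ with $\|A\|\le L$ and all unit
vectors $w_0$. Propositions~\ref{p:upper} and~\ref{p:lower}, with $n$ large
enough, give the first part of the answer.

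\begin{corollary}\label{c:main}
For $L\ge10^7$, $t>0$ and $0<\tol\le1$,
\[
\frac{tL^{2/3}}{56\log L}<m_*(t,L,\tol)
\le\frac{36\,tL^{2/3}+12\log(1/\tol)}{\log L}+15 .
\]
The same bounds hold if $A$ is restricted to symmetric matrices with spectrum
in $[L/2,L]$. If only even steps, or only odd steps, may be accepted (apart
from a breakdown), then for fixed $t$ and $\tol$ the worst case has the exact
order $tL/\log L$ as $L\to\infty$.
\end{corollary}

\begin{remark}
To save work, implementations often test the residual only at every tenth
step, say. For the matrix \eqref{M}, such a schedule raises the worst case
exponent from $2/3$ to $1$. By the proof of Proposition~\ref{p:upper},
testing two consecutive steps each time restores the exponent $2/3$.
\end{remark}

\section{Analysis of the restarted method}\label{s:restart}
In this section $M$ is any real matrix such that
\begin{equation}\label{pb}
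\|M^j\|\le\kappa\rho^j\quad(j\ge0),\qquad \kappa\ge1,\quad\rho>0 .
\end{equation}
For example, \eqref{pb} holds if $M$ is diagonalizable with spectral radius
$\rho$ and an eigenvector matrix of condition number $\kappa$. For \eqref{M}
it holds with $\kappa=\rho=\sqrt L$. Power series and the Cauchy formula give
\begin{equation}\label{fc}
\|e^{zM}\|\le\kappa e^{\rho|z|},\qquad
\|(sI-M)^{-1}\|\le\frac{\kappa}{|s|-\rho},\qquad
\|F(M)\|\le2\kappa\max_{|s|=2\rho}|F(s)|,
\end{equation}
for $z\in\Cc$, $|s|>\rho$ and entire functions $F$. We set
\begin{equation}\label{T}
\Lambda=1+\log\kappa,\qquad \epsilon=\min\{1,\tol/\rho\},\qquad
T=\frac1{500\rho}\Bigl(\frac{\epsilon}{\kappa^3}\Bigr)^{1/(m-1)} .
\end{equation}

\subsection{Short cycles}
A cycle shorter than $T$ can only be caused by a large Ritz value. During
such cycles the whole Krylov subspace, and not only the solution, follows the
exact flow.

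\begin{lemma}\label{l:short}
Under assumption \eqref{pb}, the following holds for the cycles of
Algorithm~\ref{alg} other than the last one.
\begin{enumerate}
\item[(a)] If $\delta_k<T$, then $\delta_k\mu_m=m$. In particular,
$\spr(H_m)\ge m/\delta_k$ and $\delta_k\ge m/(\kappa\rho)$.
\item[(b)] If $0\le t_k-t_i\le T$, then
$w^{(k)}=(I+E)e^{(t_k-t_i)M}w^{(i)}$, where $E$ commutes with $M$ and
$\|E\|\le1/(8m)$.
\end{enumerate}
\end{lemma}

A large Ritz value, in turn, forces one of the subspaces $\Kk_j$ to turn
quickly under the flow, provided that we allow complex times. To express
this, let
\[
W_j(z)=\det(V_j^Te^{zM}V_j),\qquad j=1,\dots,m,\quad z\in\Cc .
\]
We have $W_j(0)=1$, and $W_j(z)=0$ if and only if $e^{zM}\Kk_j$ contains a
nonzero vector orthogonal to $\Kk_j$.

\begin{lemma}\label{l:zero}
Assume \eqref{pb}, $h_1,\dots,h_m>0$ and $0<R\le1/\rho$. If none of
$W_1,\dots,W_m$ vanishes in the disc $|z|<R$, then
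$\spr(H_m)<36m^2\Lambda/R$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{a:lemmas}.

\subsection{The number of cycles}
It remains to show that the Krylov subspaces cannot turn quickly very often.
The functions $\phi_j$ used below are the classical tool for measuring the
associated curves of a holomorphic curve \cite{Weyl}. Here that curve is
$z\mapsto e^{zM}w_0$.

\begin{proposition}\label{p:restart}
Assume \eqref{pb}. For every $w_0\neq0$, $t>0$, $\tol>0$ and $m\ge2$,
Algorithm~\ref{alg} terminates after at most
\begin{equation}\label{count}
C\,m^3\log^4(2m\kappa)\,
\Bigl(1+t\rho\,\bigl(\kappa^3/\epsilon\bigr)^{1/(m-1)}\Bigr)
\end{equation}
cycles, where $\epsilon=\min\{1,\tol/\rho\}$ and $C$ is an absolute constant.
\end{proposition}

\begin{proof}
By Lemma~\ref{l:short}(a), every cycle but the last has length at least
$\min\{T,m/(\kappa\rho)\}$, so the algorithm terminates. Leave the last cycle
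aside and divide the others into groups. A group that begins with cycle $i$
contains all cycles $k\ge i$ with $t_k\le t_i+T$, and the next group begins
with the following cycle. There are at most $1+t/T$ groups. As
$\Lambda\le\log(2m\kappa)$, it suffices to show that each group has
$O(m^3\Lambda^3\log(2m\kappa))$ cycles.

Fix a group, shift time so that it begins at $0$, and let $V_j$ be the
Arnoldi bases of its first cycle. Put $\Omega=270m\Lambda$, and call a cycle
\emph{short} if $\delta_k<\min\{T,1/(\Omega\rho)\}$. Since $T\rho\le1$, the
group contains at most $2+\Omega$ cycles that are not short. We count the
short ones in three steps.

\emph{Step 1: a measure of bounded mass.}
For a complex matrix $Y$ with $j$ columns let $\vol(Y)=\det(Y^HY)^{1/2}$. By
the Cauchy--Binet formula, this is the norm of the vector of $j\times j$
minors of $Y$. For invertible $F$,
\begin{equation}\label{vol}
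\|F^{-1}\|^{-j}\vol(Y)\le\vol(FY)\le\|F\|^j\vol(Y).
\end{equation}
Define $\phi_j(z)=\log\vol(e^{zM}V_j)$ and $\phi=\phi_1+\dots+\phi_m$. Each
$\phi_j$ is the logarithm of the norm of a nonvanishing entire vector
function, and so it is smooth and subharmonic. By \eqref{fc}, \eqref{vol} and
$\|M\|\le\kappa\rho$,
\begin{equation}\label{phi}
\phi_j(0)=0,\qquad \phi_j(z)\le m(\log\kappa+\rho|z|),\qquad
\phi_j(z+\zeta)\le\phi_j(z)+m\kappa\rho|\zeta| .
\end{equation}
Let $\omega$ be the nonnegative measure with density $\Delta\phi/(2\pi)$. Let
$D(z,b)$ be the open disc with center $z$ and radius $b$, and let
$\langle\cdot\rangle_{z,b}$ denote the mean over its boundary. Jensen's
formula for subharmonic functions states that
\begin{equation}\label{jensen}
\langle\phi\rangle_{z,b}-\langle\phi\rangle_{z,b'}
=\int_{b'}^{b}\omega(D(z,s))\,\frac{ds}{s},\qquad 0\le b'<b .
\end{equation}
With $z=0$, $b'=0$ and $b=2e/\rho$ it gives
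\begin{equation}\label{mass}
\omega(D(0,2/\rho))\le m^2(\log\kappa+2e)\le6m^2\Lambda .
\end{equation}

\emph{Step 2: every short cycle takes a share of this mass.}
Let cycle $k$ be short, and mark its Arnoldi quantities with a tilde. By
Lemma~\ref{l:short}(a) and Lemma~\ref{l:zero} with
$R=36m\Lambda\delta_k\le1/\rho$, some $\widetilde W_j$ has a zero in
$D(0,R)$. Set $R_k=\Omega\delta_k$, so that $e^2R\le R_k\le1/\rho$. Since
$\widetilde W_j(0)=1$, Jensen's formula gives
$\langle\log|\widetilde W_j|\rangle_{0,R_k}\ge2$. The function
$\widetilde\phi_j(z)=\log\vol(e^{zM}\widetilde V_j)$ is at least
$\log|\widetilde W_j(z)|$, by the Cauchy--Binet formula and the
Cauchy--Schwarz inequality. Hence
$\langle\widetilde\phi_j\rangle_{0,R_k}\ge2$.

By Lemma~\ref{l:short}(b), $\widetilde V_j=(I+E)e^{t_kM}V_jB$ for an
invertible $j\times j$ matrix $B$. As $E$ commutes with $M$, relation
\eqref{vol} yields
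\[
\bigl|\widetilde\phi_j(z)-\phi_j(t_k+z)-\log|\det B|\bigr|
\le m\log\frac1{1-\|E\|}\le\frac17\qquad\text{for all }z\in\Cc .
\]
Together with $\widetilde\phi_j(0)=0$, this gives
$\langle\phi_j\rangle_{t_k,R_k}-\phi_j(t_k)\ge2-\frac27>\frac32$. For the
smaller radius $b'=1/(2m\kappa\rho)$, \eqref{phi} gives
$\langle\phi_j\rangle_{t_k,b'}-\phi_j(t_k)\le\frac12$. The circle means of
the other terms of $\phi$ are nondecreasing in the radius, so
$\langle\phi\rangle_{t_k,R_k}-\langle\phi\rangle_{t_k,b'}\ge1$. Since
$R_k/b'\le2m\kappa$, we conclude from \eqref{jensen} that
\begin{equation}\label{share}
\omega(D(t_k,R_k))\ge\frac1{\log(2m\kappa)} .
\end{equation}

\emph{Step 3: the discs overlap only moderately.}
All discs $D(t_k,R_k)$ of short cycles lie in $D(0,2/\rho)$. The lengths
$\delta_k$ lie in $[1/(\kappa\rho),1/\rho]$, and thus in at most
$1+\log_2\kappa\le2\Lambda$ dyadic ranges $[b,2b)$. Within one range the
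centers $t_k$ are at least $b$ apart and the radii are less than $2\Omega b$.
Hence a point lies in at most $4\Omega+1\le5\Omega$ discs of one range, and
in at most $10\Omega\Lambda$ discs altogether. Summing \eqref{share} and
using \eqref{mass}, we find that the number of short cycles is at most
\[
10\Omega\Lambda\cdot6m^2\Lambda\cdot\log(2m\kappa)
=16200\,m^3\Lambda^3\log(2m\kappa). \qedhere
\]
\end{proof}

Thus, with a restart length of order $\log(2\kappa/\epsilon)$, the
nonnormality of $M$ enters the cost only through logarithms. For the first
order form we obtain the second part of the answer.

\begin{corollary}\label{c:restart}
Let $A$ be any real matrix with $\|A\|\le L$, $L\ge e$, let $M$ be given by
\eqref{M}, and let $0<\tol\le1$. With $m=1+\lceil\log(L^2/\tol)\rceil$,
Algorithm~\ref{alg} needs at most
\[
C'\,(1+t\sqrt L)\,\log^8(L/\tol)
\]
matrix vector products, where $C'$ is an absolute constant. If $A$ is
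symmetric positive semidefinite, $\|w_0\|=1$, $\Gamma=1+t+\sqrt L$ and
$\Gamma t\cdot\tol\le1/2$, then for any $m\ge2$ the error of the computed
solution is at most $2\Gamma^2t\cdot\tol$.
\end{corollary}

\begin{proof}
For $\kappa=\rho=\sqrt L$ we have $\kappa^3/\epsilon=L^2/\tol$, and each
cycle takes at most $m$ products. The first assertion follows from
\eqref{count}. For the second, let $\beta=\max_k\|w^{(k)}\|$. The
approximations of the individual cycles form a continuous function on $[0,t]$
whose residual has norm at most $\beta\cdot\tol$. By \eqref{Gamma} and
\eqref{err}, its error is at most $\Gamma t\beta\cdot\tol$ on $[0,t]$. Hence
$\beta\le\Gamma+\beta/2$, that is, $\beta\le2\Gamma$.
\end{proof}

\begin{remark}\label{r:compare}
Fix $t$ and a required accuracy, let $L\to\infty$, and take the problems of
Proposition~\ref{p:lower}(i) with $n\ge tL^{2/3}$. The nonrestarted method
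has an exponentially large error at each of its first
$tL^{2/3}/(56\log L)$ steps. Algorithm~\ref{alg}, with $\tol$ of order $1/L$,
reaches the required accuracy with $O(L^{1/2}\log^8L)$ products. Even a fixed
restart length is enough. By \eqref{count} the cost is then
$O(L^{1/2+3/(m-1)}\log^4L)$, and the exponent is below $2/3$ for $m\ge20$.
\end{remark}

\begin{remark}
By a standard alternation argument, no polynomial method has an exponent
below $1/2$. Let $J=\lfloor t\sqrt L/\pi\rfloor$, $\lambda_j=(j\pi/t)^2$ and
$A=\diag(\lambda_0,\dots,\lambda_J)$. Take $v=0$ and a unit vector $u$ with
$u_j^2$ proportional to $\prod_{i\ne j}|\lambda_j-\lambda_i|^{-1}$. Then
$y(t)^Tp(A)u$ is a multiple of $p[\lambda_0,\dots,\lambda_J]$, which vanishes
for $\deg p<J$. Since $\|y(t)\|=1$, every approximation $q(M)w_0$ with
$\deg q<2J$ has error at least $1$.
\end{remark}

\section{Conclusions}\label{s:concl}
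For the Arnoldi method applied to the unscaled first order form \eqref{M}
with the Euclidean inner product, we have established the following.
\begin{enumerate}
\item Without restarting, the worst case number of steps has the order
$t\|A\|^{2/3}/\log\|A\|$. Neither the spectrum nor the numerical range
predicts this order, even for well conditioned symmetric positive definite
$A$.
\item The parity of the steps at which the residual is tested matters. With
one parity only, the order is $t\|A\|/\log\|A\|$.
\item RT restarting with a cap and a logarithmic restart length attains the
optimal order $t\|A\|^{1/2}$ up to logarithmic factors. In the worst case it
is asymptotically faster than the nonrestarted method.
\end{enumerate}

These are asymptotic worst case statements. The constants and the power of
the logarithm have not been optimized, and the separation in
Remark~\ref{r:compare} is guaranteed only for extremely large $\|A\|$. The
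scaling in item~3 agrees with the experiment in \cite[Section~4.2]{BKS}, but
that experiment uses no cap. Our proof of Lemma~\ref{l:short}(b) needs the
cap, and we do not know whether \eqref{count} holds without it.

\appendix
\section{Proof of Lemma~\ref{l:constr}}\label{a:constr}
We first construct a matrix $N$ with the required Arnoldi polynomials, and
then embed it isometrically into a matrix of the form \eqref{M}.

The Bernstein--Szeg\H{o} polynomials $P_k^\pm=U_k\mp\frac12U_{k-1}$, $k\ge0$,
are orthonormal on $[-2,2]$ with respect to the probability measures
\[
d\sigma_\pm=\frac{2\sqrt{4-x^2}}{\pi(5\mp2x)}\,dx=(5\pm2x)\,d\nu,
\qquad d\nu=\frac{2\sqrt{4-x^2}}{\pi(25-4x^2)}\,dx ;
\]
see \cite[Section~2.6]{Sz}. Let $d=n/2$, and let $x_i\in(-2,2)$ and $\nu_i>0$
be the nodes and weights of the $d$-point Gauss rule for $\nu$. Put
$b_i^\pm=\sqrt{\nu_i(5\pm2x_i)}$. The rule is exact up to degree $2d-1$, so
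for either sign
\begin{equation}\label{disc}
\sum_{i=1}^d(b_i^\pm)^2P_k^\pm(x_i)P_l^\pm(x_i)=\delta_{kl},
\qquad0\le k,l<d .
\end{equation}
Let $\lambda_i=L(6-x_i)/8\in(L/2,L)$ and
\[
S_i=\frac1{\sqrt2}\begin{bmatrix}b_i^+&b_i^+\\b_i^-&-b_i^-\end{bmatrix},
\qquad
N_i=S_i\begin{bmatrix}a&-(\lambda_i+a^2)/h\\h&-a\end{bmatrix}S_i^{-1},
\qquad N=\diag(N_1,\dots,N_d).
\]
Then $N_i^2=-\lambda_iI$, and hence $x(N_i)=x_iI$. The singular values of
$S_i$ are $b_i^\pm$, so its condition number is at most $3$. By \eqref{adm},
$\|N\|\le L/3$.

Let $f_0,f_1\in\Rr^n$ be the vectors whose $i$th blocks are the first and the
second column of $S_i$, respectively. Then $Nf_0=af_0+hf_1$, that is,
$f_1=g(N)f_0$. By \eqref{poly}, the $i$th blocks of $p_{2k}(N)f_0$ and
$p_{2k+1}(N)f_0$ are
\[
\frac1{\sqrt2}\begin{bmatrix}b_i^+P_k^+(x_i)\\ b_i^-P_k^-(x_i)\end{bmatrix}
\qquad\text{and}\qquad
\frac1{\sqrt2}\begin{bmatrix}b_i^+P_k^+(x_i)\\-b_i^-P_k^-(x_i)\end{bmatrix}.
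\]
By \eqref{disc}, the vectors $p_j(N)f_0$, $0\le j<n$, are orthonormal. Since
$p_j$ has degree $j$ and a positive leading coefficient, they are the Arnoldi
vectors for $N$ and $f_0$.

Condition \eqref{adm} implies $\sqrt L\le L/9$, so $\lambda_i>1$. From
$N_i^{-1}=-N_i/\lambda_i$ we get $\|N_i^{-1}\|\le2/3$. Therefore
\[
Q_i=\frac{N_i^TN_i-I}{\lambda_i^2-1}\succeq L^{-2}I,
\qquad
Q_i+N_i^TQ_iN_i=\frac{(N_i^2)^TN_i^2-I}{\lambda_i^2-1}=I .
\]
Set $Q=\diag(Q_1,\dots,Q_d)$, $A=\diag(\lambda_1I_2,\dots,\lambda_dI_2)=-N^2$
and
\[
Z=\begin{bmatrix}Q^{1/2}\\Q^{1/2}N\end{bmatrix}\in\Rr^{2n\times n},
\qquad w_0=Zf_0 .
\]
Then $Z^TZ=I$. Moreover, $MZ=ZN$, because $A$ commutes with $Q^{1/2}$. Hence
$Z$ maps the Arnoldi vectors for $N$ and $f_0$ to those for $M$ and $w_0$,
and the Hessenberg matrices coincide. This proves (a) and (b). Finally, the
position component of $Zf$ is $Q^{1/2}f$, whose norm is at least $\|f\|/L$.
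This proves (c). \qed

\section{Proofs of Lemmas~\ref{l:short} and~\ref{l:zero}}\label{a:lemmas}
\begin{proof}[Proof of Lemma~\ref{l:short}]
(a) Let $0\le s\le T$ and $s\mu_m\le m$. By \eqref{res}, \eqref{pb} and
\eqref{T},
\[
\|r_m(s)\|\le\kappa\rho\,(\rho T)^{m-1}e^m\le\kappa\rho\,(e^2\rho T)^{m-1}
<\rho\epsilon\le\tol .
\]
If $\delta_k<T$ and $\delta_k\mu_m<m$ in a cycle which is not the last, a
slightly larger step would thus be admissible. Hence $\delta_k\mu_m=m$. The
remaining assertions follow from $\mu_m\le\spr(H_m)\le\|M\|\le\kappa\rho$.

(b) We begin with a bound on the product of the large Ritz values. Let
$G(s)=(sI-M)^{-1}$ for $|s|>\rho$. By \eqref{arn},
\[
V_m^TG(s)V_m\,(sI-H_m)=I+h_mV_m^TG(s)v_{m+1}e_m^T .
\]
Taking determinants, we obtain
\[
\chi_m(s)\det(V_m^TG(s)V_m)=1+h_mv_m^TG(s)v_{m+1}=:f(s).
\]
The function $f$ is analytic for $|s|>\rho$, including infinity, where it
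equals $1$. Every Ritz value in this region is a zero of $f$ of at least the
same multiplicity. By \eqref{fc} and $h_m\le\kappa\rho$, we have
$|f|\le1+\kappa^2$ on $|s|=2\rho$. Jensen's formula in the variable $1/s$
gives $\prod_j\max\{1,|\theta_j|/(2\rho)\}\le1+\kappa^2$. Hence
\begin{equation}\label{chi}
|\chi_m(s)|\le2\kappa^2(4\rho)^m\qquad\text{for }|s|=2\rho .
\end{equation}

Consider a cycle $l$ with $i\le l<k$. By \eqref{approx},
$w^{(l+1)}=q_l(M)w^{(l)}$, where
\[
e^{\delta_ls}-q_l(s)=\chi_m(s)\exp_{\delta_l}[\theta_1,\dots,\theta_m,s].
\]
The cap gives $\delta_l\mu_m\le m$, and $2\rho\delta_l\le2\rho T\le1$.
Therefore \eqref{HG} and \eqref{chi} imply, for $|s|=2\rho$,
\[
|e^{-\delta_ls}q_l(s)-1|\le e^2\cdot2\kappa^2\,\frac{(4e\rho\delta_l)^m}{m!}
\le15\kappa^2\Bigl(\frac{30\rho\delta_l}{m}\Bigr)^m .
\]
Since $\sum_l\delta_l\le T$, these bounds add up to at most
\[
\Sigma:=15\kappa^2\Bigl(\frac{30\rho T}{m}\Bigr)^m
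\le\frac{15}{\kappa}\Bigl(\frac{0.06}{m}\Bigr)^m\le\frac{0.054}{\kappa m^2}.
\]
The entire function $F(s)=\prod_le^{-\delta_ls}q_l(s)-1$ thus satisfies
$|F|\le e^\Sigma-1\le2\Sigma$ on $|s|=2\rho$. The assertion holds with
$E=F(M)$, because $\|E\|\le4\kappa\Sigma\le1/(8m)$ by \eqref{fc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:zero}]
The argument adapts the classical factorization of a linear differential
operator by means of Wronskians \cite{Pol}.

By \eqref{fc}, $|W_j(z)|\le e^{j\Lambda}$ for $|z|<R$. The branch of
$\log W_j$ that vanishes at $0$ is analytic in this disc and has real part at
most $j\Lambda$. By Carath\'eodory's inequality, its $k$th Taylor coefficient
has modulus at most $2j\Lambda/R^k$. Hence $|W_j'/W_j|\le8j\Lambda/R$ for
$|z|\le R/2$. With $W_0=1$, the functions
\[
\alpha_j=\frac{W_{j+1}'}{W_{j+1}}-\frac{W_j'}{W_j},\qquad 0\le j<m,
\]
therefore satisfy $|\alpha_j(z)|\le16m\Lambda/R$ for $|z|\le R/2$.

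For $|z|<R$ and $0\le j\le m$ there is a unique monic polynomial
$\pi_j(\cdot,z)$ of degree $j$ such that
\[
\xi_j(z):=\pi_j(M,z)\,e^{zM}v_1\qquad\text{satisfies}\qquad
V_j^T\xi_j(z)=0 .
\]
Indeed, the monic polynomials $\pi$ of degree $j$ correspond bijectively to
the vectors $c\in\Cc^j$ through $\pi(M)v_1=\gamma_jv_{j+1}+V_jc$, and the
condition is a linear system for $c$ with determinant $W_j(z)\ne0$. The
coefficients of $\pi_j$ are analytic in $z$, and $\pi_j(\cdot,0)=\chi_j$. For
$j<m$, the Schur complement formula gives
\[
v_{j+1}^T\xi_j(z)=\gamma_jW_{j+1}(z)/W_j(z).
\]
Differentiating this relation and $V_j^T\xi_j=0$, we find
$V_{j+1}^T(\xi_j'-\alpha_j\xi_j)=0$. The vector $\xi_j'-\alpha_j\xi_j$
corresponds to the monic polynomial $(s-\alpha_j)\pi_j+\partial_z\pi_j$ of
degree $j+1$. By uniqueness,
\begin{equation}\label{rec}
\pi_{j+1}(s,z)=(s-\alpha_j(z))\,\pi_j(s,z)+\partial_z\pi_j(s,z),
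\qquad\pi_0=1 .
\end{equation}

Fix $s$ with $|s|\ge36m^2\Lambda/R$, and put $F_j(z)=s^{-j}\pi_j(s,z)$. Then
\eqref{rec} reads
\[
F_{j+1}-F_j=(F_j'-\alpha_jF_j)/s .
\]
Let $D_j$ be the closed disc $|z|\le\frac R2(1-j/m)$, and let
$\varepsilon_j=\max_{D_j}|F_j-1|$, so that $\varepsilon_0=0$. Cauchy's
estimate gives $|F_j'|\le(2m/R)(1+\varepsilon_j)$ on $D_{j+1}$. Consequently,
\[
1+\varepsilon_{j+1}\le\Bigl(1+\frac{18m\Lambda}{R|s|}\Bigr)(1+\varepsilon_j)
\le\Bigl(1+\frac1{2m}\Bigr)(1+\varepsilon_j).
\]
It follows that $|s^{-m}\chi_m(s)-1|=\varepsilon_m\le e^{1/2}-1<1$, and so
$s$ is not a Ritz value.
\end{proof}

\end{document}
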